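\documentclass[12pt]{amsart}
\usepackage{amsthm,amssymb,latexsym}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\al}{\mathcal{A}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}

\title[How far back can a pedigree be reconstructed?]
{Reconstructing pedigrees: How far back can sequences reach?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Thatte and Steel asked which models of inheritance allow a pedigree to be
recovered from the sequences of living individuals. They showed by counting
that order $d\log n$ sites are needed when the population size is $n$ and the
depth is $d$. We prove a much stronger limit that does not depend on the
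details of inheritance. Suppose that matings are exchangeable and independent
between generations, and that $L$ independent sites evolve under any fixed
$q$-state Markov process with positive transition probabilities. Then the
sequences carry only $O(n^{(q-1)/2}\log(nL))$ bits about the whole pedigree
beyond generation $O(\log(nL))$, even if the more recent part is known. For two
or three states, it follows that a uniformly random pedigree cannot be
reconstructed from fewer than $e^{cd}/n$ sites. For more states we obtain a
logarithmic limit on the depth in Wright--Fisher populations whose allele
frequencies approach a stable equilibrium, provided that
$d,L\le\exp(n^{1/q})$. For pedigrees in which each couple has one son and one
daughter we give two positive results, using sex-dependent inheritance. A
two-state process with mutation reaches logarithmic depth, which is optimal.
A finite-state process without mutation attains the order of the counting bound
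for almost all such pedigrees of polynomial depth.
\end{abstract}

\maketitle

\section{Introduction}

Written records trace most families for a few centuries at best. Genomes are
far older, and it is natural to hope that sequencing everyone in a population
would extend its family records a long way into the past. Experience with
species encourages this hope. When mutation is not too fast, a phylogenetic tree
of any depth can be recovered from a number of sites that is logarithmic in the
number of leaves \cite{dmr}.

Steel and Hein \cite{sh} began the corresponding theory for pedigrees, and
Thatte and Steel \cite{ts} introduced stochastic models into it. The latter
paper asks how many generations can be recovered, which processes of inheritance
permit recovery, and whether some ancestors must remain `ghosts'. It gives a
symmetric two-state process under which certain pedigrees cannot be
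distinguished, and some processes on growing state spaces under which recovery
is possible. It also shows, by counting, that pedigrees of constant population
size $n$ and depth $d$ require order $d\log n$ sites.

Later work has concentrated on particular processes. Thatte \cite{thatte} proved
partial identifiability results for a model of recombination and mutation. Kim,
Mossel, Ramnarayan and Turner \cite{kmrt} reconstructed most of a rapidly
growing random pedigree of small logarithmic depth from $O(\log n)$ blocks over
a large alphabet (see also \cite{mv}). They asked what happens with slower
growth, finite alphabets and mutation. To our knowledge, counting has remained
the only source of lower bounds that apply to general processes. It leaves open
the possibility that a suitable process would let the number of recoverable
generations grow almost linearly with the length of the sequences.

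There are reasons to take this possibility seriously. Under neutral inheritance
with mutation, or when the noise is high \cite{es}, the founder states are soon
forgotten. Simulations also indicate that the effect of a fixed pedigree on
neutral gene genealogies is concentrated in recent generations \cite{wklr}. But
a child has two parents, and a nonlinear rule can use them to correct errors.
Makur, Mossel and Polyanskiy \cite{mmp} showed that a noisy two-state rule can
preserve a bit forever in a random layered graph whose width grows only
logarithmically, and they suggested that slowly growing pedigrees might
therefore be reconstructible. In particular, a general lower bound cannot rest
on the past being forgotten.

In this paper we show that, for random pedigrees of constant size and
independent sites, what survives from the past is too small to describe the
pedigree. Theorem~\ref{thm-main} bounds the information that $L$ sites carry
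about \emph{all} generations beyond $O(\log(nL))$. It holds for every fixed
finite-state process with mutation and every exchangeable mating scheme with
independent generations. For two states the bound is $O(\sqrt n\log(nL))$,
whereas a single generation of a uniformly random pedigree contains order
$n\log n$ bits. Reconstructing such a pedigree then needs exponentially many
sites in $d$. The same is true for three states, which covers diploid genotypes
at biallelic sites, with any dominance, meiotic drive or selection among
embryos. For Wright--Fisher pedigrees there is a version that needs no mutation,
and that has an additional $O(\log^2n)$ term in the depth.

With four or more states the general bound on the recoverable depth is weaker by
a power of $n$. Theorem~\ref{thm-stable} removes this loss for Wright--Fisher
populations that approach a stable equilibrium, when $d$ and $L$ are at most
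$\exp(n^{1/q})$ for $q$ states. This includes every neutral model of DNA with
positive substitution probabilities.

Two positive results, both for pedigrees in which every couple has one son and
one daughter, show that these limits are of the right kind. Logarithmic depth is
reached by an explicit two-state process with mutation
(Theorem~\ref{thm-reach}). Without mutation, a finite-state process needs only
$O(d\log n)$ sites for almost all such pedigrees of polynomial depth
(Theorem~\ref{thm-count}). So the counting bound has the right order if all
finite-state processes are allowed.

A logarithmic effective depth is also known for noisy random quantum circuits
\cite{mele,rcs}. Those results use random gates and concern the input of the
circuit. Here the rule is fixed, the input may be remembered, and the unknown is
the wiring. Our proof combines hypercontractivity with a determinant inequality,
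and the sources of the tools are noted where they are used.

\section{Definitions and preliminaries}

Let $n=2m$. We consider generations $X_0,\dots,X_d$, each a copy of
$[n]=\{1,\dots,n\}$ in which the first $m$ individuals are male and the rest
female. The members of $X_0$ are \emph{extant} and those of $X_d$ are
\emph{founders}. A \emph{layer} $\Lambda_t$ assigns to each member of $X_t$ a
father and a mother in $X_{t+1}$. A \emph{pedigree} is a sequence
$\PP=(\Lambda_0,\dots,\Lambda_{d-1})$. We write $\PP_{<k}$ for its first $k$
layers and $\PP_{\ge k}$ for the others.

Let $\PP[j]$ be the directed graph on the extant individuals and their ancestors
in $X_1,\dots,X_j$, taken up to isomorphisms that fix each member of $X_0$. To
\emph{reconstruct $j$ generations} is to output $\PP[j]$. Thus a method is never
asked for the names of ancestors, or for individuals without living descendants.
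It may know $n$, $d$ and all the probability distributions involved.

Our random pedigrees always have independent layers. Such a pedigree is
\emph{exchangeable} if the law of each $\Lambda_t$ is unchanged when the
children $X_t$ are permuted. It is \emph{exchangeable within sexes} if this
holds for permutations that preserve sex. We refer to the following three
examples as \emph{standard}.
\begin{enumerate}
\item In the \emph{Wright--Fisher pedigree}, all fathers and mothers are chosen
independently and uniformly.
\item In the \emph{uniform pedigree}, each layer is uniform among those that
leave no member of the older generation childless.
\item In the \emph{two-child pedigree}, each layer is uniform among those in
which the older generation forms $m$ disjoint couples, each with one son and one
daughter.
\end{enumerate}
The first two are exchangeable, and the third is exchangeable within sexes.

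A \emph{process} on a set $S$ of $q\ge2$ states is given by a kernel
$K(c\mid a,b)$, the probability that a child has state $c$ when its father has
state $a$ and its mother has state $b$. When we say so, $K$ may depend on the
sex of the child. At one site, let $U_t\in\Omega=S^n$ list the states of $X_t$.
The vector $U_d$ has an arbitrary law and is independent of $\PP$. Given $\PP$
and the older generations, the members of $X_t$ receive their states
independently according to $K$. The \emph{alignment} $\al$ consists of $L$
copies of $U_0$ that are independent given $\PP$. This is the framework of
\cite[Section 3.1]{ts}.

The quantity we study is the conditional mutual information
\[
I_k=I(\PP_{\ge k};\al\mid\PP_{<k}).
\]
By the chain rule it is non-increasing in $k$. Logarithms are natural unless a
base is shown. The letters $c,C$, when they denote constants, are positive and
may change from line to line. We always take $n$ to be sufficiently large.

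Our first lemma turns the counting of pedigrees into a bound on the probability
of success.

\begin{lem}\label{lem-fano}
Let $\PP$ be standard, and let $k+6\le j\le d$. Under any process, a method that
sees $\al$ and $\PP_{<k}$ outputs $\PP[j]$ with probability at most
\[
\frac{6(I_k+1)}{(j-k)\,n\log n}+\delta,
\]
where $\delta=je^{-n/30}$ for the Wright--Fisher pedigree and $\delta=0$ for the
other two.
\end{lem}

\begin{proof}
Let $a_t$ be the number of vertices of $\PP[j]$ in generation $t$. Call an
isomorphism class \emph{wide} if $a_t\ge m$ for all $t\le j$. In the uniform and
two-child pedigrees $a_t=n$. In the Wright--Fisher pedigree, $m$ given
individuals make $n$ independent choices and have on average at least
$(1-1/e)n$ distinct parents. By the bounded differences inequality they have
fewer than $m$ with probability at most $e^{-n/30}$. So $\PP[j]$ is wide with
probability at least $1-\delta$.

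We claim that, given $\PP_{<k}$, each wide class has probability at most
$n^{-n(j-k)/6}$. Fix a representative. There are at most
$\prod_{t=k}^jn^{a_t}$ ways to label its generations $k,\dots,j$, and each
labelling prescribes the parents of the labelled individuals in generations
$k,\dots,j-1$. The uniform pedigree has at least $(n!/2^m)^2$ possible layers
and the two-child pedigree has $(m!)^3$. Both numbers exceed $n^{4n/3}$, so in
these cases the class has probability at most $n^{n(j-k+1)-4n(j-k)/3}$. In the
Wright--Fisher case its probability is at most
\[
\prod_{t=k}^jn^{a_t}\prod_{t=k}^{j-1}m^{-2a_t}\le n^n(4/n)^{n(j-k)/2}.
\]
Since $j-k\ge6$, the claim follows.

Let $E$ be the event that the output is correct and wide. Let $\pp'$ be the law
under which $\al$ and $\PP_{\ge k}$ have their true conditional laws given
$\PP_{<k}$, but are conditionally independent. Then
$\pp'(E)\le n^{-n(j-k)/6}$, and the relative entropy of the true law with
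respect to $\pp'$ is $I_k$. Data processing gives
$\pp(E)\log(1/\pp'(E))\le I_k+\log2$.
\end{proof}

Since $I_0\le nL\log q$, this recovers the order $d\log n$ of the bound in
\cite{ts}. We shall also need three routine estimates. The third is the
classical bound on the Shtarkov sum.

\begin{lem}\label{lem-multi}
The following hold with $C$ depending only on $q$.
\begin{enumerate}
\item[(i)] Order $N$ balls uniformly at random, where the balls have at most
$q^2$ colours, in proportions $\rho$. The law of the colours in any $N-b$ given
positions is at most $C\big(\frac{1+N}{1+b}\big)^{q^2/2}\rho^{\otimes(N-b)}$.
\item[(ii)] Among $b$ independent uniform elements of $S$, each vector of counts
has probability at most $C(1+b)^{-(q-1)/2}$.
\item[(iii)] $\sum_{u\in S^n}\max_\theta\theta^{\otimes n}(u)\le Cn^{(q-1)/2}$,
where $\theta$ ranges over the distributions on $S$.
\end{enumerate}
\end{lem}

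\begin{proof}
Let $P_x(i)=e^{-x}x^i/i!$. By Stirling's formula, $P_x(i)\le C(1+x)^{-1/2}$ and
$P_i(i)\ge c(1+i)^{-1/2}$. In $b$ independent draws from $\rho$, the counts
$(i_a)$ have probability $\prod_aP_{b\rho_a}(i_a)/P_b(b)$. This gives (ii).

In (i), the ratio of the two laws is the probability of the remaining counts in
$b$ draws, divided by the probability of the counts $N\rho$ in $N$ draws. It is
therefore at most $C\prod_a\big((1+N\rho_a)/(1+b\rho_a)\big)^{1/2}$.

In (iii) the maximum is attained at the empirical law of $u$. So the sum is at
most $C\sqrt n\sum\prod_a(1+i_a)^{-1/2}$, taken over count vectors with total
$n$. Some count is at least $n/q$, and summing over each of the other $q-1$
counts contributes a factor $O(\sqrt n)$.
\end{proof}

\section{Pedigree reconstruction}

We now state the limits on reconstruction, and then describe two processes that
show how far they can be improved.

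\subsection{Negative results}

We work in one of two settings. In each, $D$ is the dimension of the relevant
space of allele frequencies.

\smallskip
\noindent\emph{Setting 1 (any mating scheme, with mutation).} Every entry of $K$
is at least $\varepsilon/q$, where $0<\varepsilon<1$. Either $\PP$ is
exchangeable and $K$ does not depend on sex, and we put $D=q-1$; or $\PP$ is
exchangeable within sexes and $K$ may depend on sex, and we put $D=2(q-1)$.

\smallskip
\noindent\emph{Setting 2 (Wright--Fisher mating, mutation not required).} The
pedigree is Wright--Fisher, $K$ does not depend on sex, and $D=q-1$. For some
$0<\eta<1$,
\begin{equation}\label{eq-eta}
\Var\big(\ee[g(U)\mid Y]\big)\le\eta\Var g(U)
\end{equation}
for every $g:S\to\mathbb R$, whenever $Y$ is a pair of independent parental
states with arbitrary laws and $U$ is the state of their child.

\smallskip
We check in Section~\ref{sec-ex} that \eqref{eq-eta} holds with $\eta=1/2$ for
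neutral inheritance. It also holds, with some $\eta<1$, for every two-state
process in which a child of unlike parents can have either state.

\begin{thm}\label{thm-main}
Fix $q$. In Setting 1 fix $\varepsilon$, and in Setting 2 fix $\eta$ and a
number $\omega>2$. There is a constant $C$, depending only on these, for which
the following holds for all large $n$ and all $d$ and $L$. Put
\[
k=\begin{cases}
\lceil C\log(nL)\rceil&\text{in Setting 1},\\[4pt]
\Big\lceil\dfrac{\omega\log L}{\log(1/\eta)}+C\log^2n\Big\rceil
&\text{in Setting 2}.
\end{cases}
\]
If $k\le d$, then
\[
I_k\le C\min\big\{n^{D/2}\log(nL),\ L\log n\big\}.
\]
\end{thm}

The bound does not depend on the depth or on the law of the founders. The proof
is in Section~\ref{sec-proof}.

\begin{cor}\label{cor-depth}
In Theorem~\ref{thm-main}, suppose that $\PP$ is standard, and that $L\le e^n$
if $\PP$ is Wright--Fisher. Put
\[
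j=k+\Big\lceil\max\{1,n^{D/2-1}\}\frac{\log(nL)}{\sqrt{\log n}}\Big\rceil.
\]
If $j\le d$, then every method reconstructs $j$ generations with probability
$O(1/\sqrt{\log n})$, even when it is given $\PP_{<k}$. In particular, in
Setting 1 with $D\le2$, reconstructing all $d$ generations with probability
bounded away from zero requires
\[
L\ge e^{cd}/n.
\]
\end{cor}

\begin{proof}
Substitute the first bound of Theorem~\ref{thm-main} into
Lemma~\ref{lem-fano}. In the Wright--Fisher case $j$ is at most polynomial in
$n$, so $\delta$ is negligible. For the last statement, $\PP[d]$ determines
$\PP[j]$ if $j\le d$. So success requires $d<j\le C\log(nL)$.
\end{proof}

The case $D\le2$ includes all processes on two or three states that do not
depend on sex, when the pedigree is uniform or Wright--Fisher. It also includes
all two-state processes on any standard pedigree. For four states and $D=3$, the
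corollary limits the depth to $O(\sqrt n\log(nL))$. For every alphabet, the
second bound of the theorem gives the following.

\begin{cor}\label{cor-linear}
In Setting 1, let $\PP$ be the uniform or the two-child pedigree, and let
$d\ge C\log n$. Reconstructing $d$ generations with probability at least $1/2$
requires $L\ge cnd$.
\end{cor}

\begin{proof}
We may assume that $L\le nd$, and then $k\le d/2$. Lemma~\ref{lem-fano} with
$j=d$ gives $1/2\le12(CL\log n+1)/(dn\log n)$.
\end{proof}

The factor $n^{D/2}$ counts the frequency vectors that can be told apart in the
presence of genetic drift. Often only a few of them are ever visited. For a
distribution $\theta$ on $S$, let
\[
\Phi(\theta)(c)=\sum_{a,b}\theta(a)\theta(b)K(c\mid a,b).
\]
A fixed point of $\Phi$ is \emph{stable} if the derivative of $\Phi$ there,
acting on vectors with sum zero, has spectral radius less than one.

\begin{thm}\label{thm-stable}
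Let $K$ be a fixed kernel on $q$ states, with positive entries and independent
of sex. Let $\PP$ be Wright--Fisher. Suppose that the founder states are
independent, with a fixed law whose iterates under $\Phi$ converge to a stable
fixed point. There is a constant $C$, depending on $K$ and this law, such that
if $d,L\le\exp(n^{1/q})$ and $k=\lceil C\log(nL)\rceil\le d$, then
\[
I_k\le C\big(\log(ndL)\big)^{(q+1)/2}.
\]
If moreover $k+6\le d$, then every method reconstructs $k+6$ generations with
probability tending to zero.
\end{thm}

This is also proved in Section~\ref{sec-proof}.

\subsection{Positive results}

Both results concern two-child pedigrees and use kernels that depend on the sex
of the child. For the first, let $S=\{-1,1\}$ and let the founder states be
independent and uniform. A child copies the parent of its own sex with
probability $1/2$, copies the other parent with probability $1/4$, and otherwise
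takes a uniform state. This is an instance of Setting 1 with $\varepsilon=1/4$
and $D=2$.

\begin{thm}\label{thm-reach}
Under this process, for every two-child pedigree and every $j\le d$, one can
reconstruct $j$ generations with probability at least $1-1/n$ from
$C\,256^j\log n$ sites.
\end{thm}

\begin{proof}
Fix the pedigree, and let $\Sigma_t=\ee[U_tU_t^{\mathsf T}]$. Its diagonal
entries are $1$, and $\Sigma_d=\Id$. If $u,u'\in X_t$ are the children of $v$
and $v'$, then
\begin{equation}\label{eq-sib}
\Sigma_t(u,u')=\tfrac14+\tfrac5{16}\Sigma_{t+1}(v,v').
\end{equation}
For two different couples, list males first, and let $H$ be the $2\times2$ block
of $\Sigma_{t+1}$ between them. The block of $\Sigma_t$ between their children
is
\begin{equation}\label{eq-block}
BHB,\qquad B=\begin{pmatrix}1/2&1/4\\1/4&1/2\end{pmatrix}.
\end{equation}
By induction from the founders, all off-diagonal entries lie in $[0,4/11]$. So
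the entry for two siblings is at least $11/44$, and every other off-diagonal
entry is at most $\frac9{16}\cdot\frac4{11}=9/44$.

An estimate of $\Sigma_t$ with entrywise error below $1/44$ therefore identifies
the siblings in $X_t$. Give each pair of siblings a new father and a new mother.
Inverting \eqref{eq-sib} and \eqref{eq-block} then gives an estimate of
$\Sigma_{t+1}$. The absolute row sums of $B^{-1}$ are $4$, so the error grows by
a factor of at most $16$. It is enough to start with an estimate of $\Sigma_0$
whose error is below $16^{-j}/44$. Hoeffding's inequality and a union bound over
pairs show that the empirical matrix has this accuracy.
\end{proof}

Together with Corollary~\ref{cor-depth}, this settles the order of the
recoverable depth in the random two-child pedigree. When $L\ge n$, the greatest
number of generations that a two-state process with mutation can reveal, for
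fixed $\varepsilon\le1/4$, is of order $\min\{d,\log L\}$.

Without mutation the picture changes. The next construction uses the familiar
fact, from sequencing by hybridisation \cite{pev}, that a word without long
repeats is determined by its subwords of a fixed length.

\begin{thm}\label{thm-count}
For each integer $A\ge1$ there is a deterministic, sex-dependent kernel on
$2^{2A+3}$ states, with independent founder states, that has the following
property. If $2A+3\le d\le n^A$, then all $d$ generations of the random
two-child pedigree can be reconstructed, with probability tending to one, from
$2^{2A+3}(d+2)\log n$ sites.
\end{thm}

\begin{proof}
Let $\ell=2A+3$ and $S=\mathbb F_2^\ell$. Female founders have uniform states
and male founders have state $0$. A daughter copies her mother. The son of a
father in state $z$ and a mother in state $y$ has state
\[
\big(y^1,\ z^1y^2,\ z^2y^3,\ \dots,\ z^{\ell-2}y^{\ell-1},\
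z^\ell+z^{\ell-1}y^\ell\big),
\]
where superscripts denote coordinates.

The pedigree is a disjoint union of $m$ male lines and $m$ female lines. Name
each line after its extant member. All members of female line $i$ have the same
state $y_i$, and this state is observed. For a male line, let $w=w_1\cdots w_d$
list the female lines into which it married, oldest first. These $m$ words
determine $\PP[d]$. By induction, the last coordinate of the state of the extant
male is
\[
F_w(y)=\sum_{t=1}^{d-\ell+1}y^1_{w_t}y^2_{w_{t+1}}\cdots y^\ell_{w_{t+\ell-1}}.
\]

Each word is uniform on $[m]^d$. So the probability that some word has two equal
subwords of length $\ell-1$ (in consecutive positions) is at most
$md^2m^{-(\ell-1)}=o(1)$. Suppose that this does not happen. Then the monomials
of $F_w$ are distinct. If $w'$ has length $d$ and $F_{w'}=F_w$ as polynomials,
then $w'$ has the same subwords of length $\ell$ as $w$, each occurring once.
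Their overlaps force their order, so $w'=w$.

For $w'\ne w$, the difference $F_w-F_{w'}$ is thus a nonzero multilinear
polynomial of degree $\ell$ over $\mathbb F_2$. It is nonzero at a uniform point
with probability at least $2^{-\ell}$. The probability that some extant male is
consistent with a wrong word at all $L$ sites is at most
$m^{d+1}(1-2^{-\ell})^L$. This is at most $1/n$ when $L\ge2^\ell(d+2)\log n$.
\end{proof}

By Lemma~\ref{lem-fano}, the order $d\log n$ is optimal. If any fixed positive
rate of mutation is added to this process, and $d\ge C\log n$, then
Corollary~\ref{cor-linear} raises the requirement to at least $cnd$ sites.

\section{The information that survives from the older generations}
\label{sec-proof}

We follow the conditional law of $U_0$ given $U_t$ as $t$ increases. Over the
first $s$ generations, where $s$ is logarithmic in $n$ in Setting 1, its second
moment falls from exponential to polynomial size. After that, each generation
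shrinks it by a constant factor, apart from a term of small trace that accounts
for the allele frequencies. A determinant keeps track of this term.
Theorem~\ref{thm-main} will follow from the lemmas below.

\subsection{One generation}

A \emph{class} is the whole of $[n]$ if $D=q-1$, and is one of the two sexes
otherwise. Let $N$ be the size of a class, and let $\Gamma$ be the group of
permutations that preserve the classes. It acts on $\Omega$ and on $(S^2)^n$.
The words `orbit' and `invariant' refer to these actions. There are at most
$(n+1)^D$ orbits in $\Omega$. Let $\lambda$ be the measure on $\Omega$ that
spreads mass one uniformly over each orbit. Every invariant probability measure
is at most $\lambda$. We write $\|g\|_{p,\nu}$ for the $L^p$ norm with respect
to a measure $\nu$.

For $x\in\Omega$, let $Y(x,\Lambda_t)\in(S^2)^n$ list the states of the parents
of each member of $X_t$, when $X_{t+1}$ has states $x$. For fixed $x$ its law is
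invariant. For a function $h$ on $\Omega$, put
\[
(Th)(y)=\sum_{u\in\Omega}h(u)\prod_{i=1}^nK(u_i\mid y_i),\qquad
(M_th)(x)=(Th)\big(Y(x,\Lambda_t)\big).
\]
The operator $T$ commutes with $\Gamma$, and $M_t$ is the transition matrix from
$U_{t+1}$ to $U_t$ given the pedigree. Let $\pi_t$ be the law of $U_t$, averaged
over the pedigree. It is invariant for $t<d$. Note that $U_t$ is independent of
$\PP_{<t}$. In Setting 1 we put $\eta=1-\varepsilon/2$.

We begin with a single individual. The next lemma is a form of the
hypercontractivity of finite Markov kernels \cite{ag,miclo}. We prove it in
order to control the constant.

\begin{lem}\label{lem-one}
Let $Y,U$ be finitely valued random variables that satisfy \eqref{eq-eta} for
every $g$. Suppose that $\|\ee[\phi(Y)\mid U]\|_\infty\le R\|\phi(Y)\|_2$ for
every $\phi$, where $R\ge1$. Put $\gamma=(1-\eta)/(12\log(eR))$. Let $r\ge2$,
and let $p$ and $p'$ be the exponents conjugate to $(1+\gamma)r$ and $r$,
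respectively. Then
\[
\|\ee[g(U)\mid Y]\|_{p'}\le\|g(U)\|_p\qquad\text{for every }g.
\]
\end{lem}

\begin{proof}
Let $\phi=\phi(Y)\ge0$ satisfy $\ee\phi^2=1$. Put $v=\Var\phi$ and
$\psi=\ee[\phi\mid U]$, so that $0\le\psi\le R$. By taking adjoints in
\eqref{eq-eta} we get $\Var\psi\le\eta v$, and so $\ee\psi^2\le1-(1-\eta)v$.
Also
\[
\ee(\psi-1)^2\le\ee(\phi-1)^2=2(1-\ee\phi)\le2v.
\]
The function $f(u)=u^{2+2\gamma}-1-(1+\gamma)(u^2-1)$ has $f(1)=f'(1)=0$. On
$[0,R]$ it satisfies $f''\le3((eR)^{2\gamma}-1)\le1-\eta$. Hence
\[
\ee\psi^{2+2\gamma}\le1-(1+\gamma)(1-\eta)v+\tfrac12(1-\eta)\cdot2v\le1.
\]
So the positive operator $\ee[\,\cdot\mid U]$ is a contraction from $L^2$ to
$L^{2(1+\gamma)}$. It is also a contraction on $L^\infty$. By the Riesz--Thorin
theorem it is a contraction from $L^r$ to $L^{(1+\gamma)r}$, and the lemma is
the dual statement.
\end{proof}

We use two standard facts about independent pairs $(Y_i,U_i)$. If each pair
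satisfies \eqref{eq-eta}, then so do the vectors $(Y_i)$ and $(U_i)$ \cite{wit}.
The same is true of the conclusion of Lemma~\ref{lem-one}, by Minkowski's
inequality, because $p\le p'$ \cite{ag}.

\begin{lem}\label{lem-hyper}
There are $C_0\ge1$ and $\gamma>0$ with the following property. For each $t<d$
and $x\in\Omega$ there is a probability measure $\theta_{t,x}$ on $\Omega$ such
that, for $p,p'$ as in Lemma~\ref{lem-one} and all $g\ge0$,
\[
\ee\big[(M_tg)(x)^{p'}\big]\le
C_0^{p'}\,\|g\|_{p,\lambda}^{p'-p}\,\|g\|_{p,\theta_{t,x}}^p.
\]
In Setting 1, $C_0$ and $\gamma$ are constants. In Setting 2, $C_0=1$ and
$\gamma\ge c/\log n$.
\end{lem}

\begin{proof}
In Setting 2, the coordinates of $Y(x,\Lambda_t)$ are independent. Their common
law is the product of the empirical laws of the males and the females in $x$, so
its atoms have mass at least $m^{-2}$. Lemma~\ref{lem-one} applies with $R=m$.
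Let $\theta_{t,x}$ be the resulting product law of the children. The left side
is then at most $\|g\|_{p,\theta_{t,x}}^{p'}$, and $\theta_{t,x}\le\lambda$
gives the assertion.

In Setting 1, condition on the orbit $O$ of $Y=Y(x,\Lambda_t)$. Then $Y$ has the
uniform law $\sigma$ on $O$. Let $\rho$ be the product measure in which each
coordinate has the empirical law of $Y$ on its class.

Let $J\subseteq[n]$ contain each individual independently with probability
$\varepsilon/2$. We may generate the children by giving those in $J$ uniform
states and applying to the others a kernel $K'$ whose entries are at least
$\varepsilon/(2q)$. Write $T_J$ for the corresponding operator, so that
$T=\ee_JT_J$.

A kernel with entries at least $\varepsilon/(2q)$ ignores its input with
probability $\varepsilon/2$. For every input law it therefore satisfies
\eqref{eq-eta} with $\eta=1-\varepsilon/2$. By Bayes' rule it also satisfies the
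second hypothesis of Lemma~\ref{lem-one} with $R=2q/\varepsilon$. Consequently
$\|T_Jg\|_{p',\rho}\le\|g\|_{p,\theta_J}$, where $\theta_J=\rho T_J$ is the law
of the children when the input has law $\rho$.

The function $T_Jg$ depends only on the coordinates outside $J$. By
Lemma~\ref{lem-multi}(i), the $\sigma$-law of these coordinates is at most
$\kappa_J$ times their $\rho$-law, where
\[
\kappa_J=C\prod_{\text{classes }Z}
\Big(\frac{1+N}{1+|J\cap Z|}\Big)^{q^2/2}\ge1.
\]
A Chernoff bound shows that $\ee\kappa_J$ is at most a constant $C_0$. Put
$\theta_O=\ee[\kappa_J\theta_J]/\ee\kappa_J$. This is an invariant probability
measure. By the triangle inequality and Jensen's inequality,
\[
\|Tg\|_{p',\sigma}\le\ee_J\|T_Jg\|_{p',\sigma}
\le\ee_J\big[\kappa_J\|g\|_{p,\theta_J}\big]\le C_0\|g\|_{p,\theta_O}.
\]
Raise this to the power $p'$, and use $\theta_O\le\lambda$ on $p'-p$ of the
factors. Averaging over $O$ gives the assertion with
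$\theta_{t,x}=\ee\,\theta_O$.
\end{proof}

For the second estimate we need an inequality for sampling without replacement.
Inequalities of this kind are well known, and the induction below follows the
method of \cite{ccl}.

\begin{lem}\label{lem-slice}
Let $Y$ be a uniformly random ordering of $N\ge2$ coloured balls. For every
function $\phi$ of $Y$, the average of $\Var\ee[\phi\mid Y_E]$ over sets
$E\subseteq[N]$ of size $j$ is at most $\frac j{N-1}\Var\phi$.
\end{lem}

\begin{proof}
Assume that $\ee\phi=0$, and let $g_i(Y_i)=\ee[\phi\mid Y_i]$. With inner
products taken under the empirical law of the colours,
$\ee[g_i(Y_i)g_l(Y_l)]=-\langle g_i,g_l\rangle/(N-1)$ for $i\ne l$. Hence
\[
\ee\Big(\sum_ig_i(Y_i)\Big)^2
=\frac{N\sum_i\|g_i\|^2-\|\sum_ig_i\|^2}{N-1}\le\frac N{N-1}\sum_i\|g_i\|^2.
\]
Since $\sum_i\|g_i\|^2=\ee[\phi\sum_ig_i(Y_i)]$, the Cauchy--Schwarz inequality
proves the case $j=1$.

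Let $w_j$ be the average of $\ee\Var(\phi\mid Y_E)$ over sets of size $j$.
Applying the case just proved conditionally on $Y_E$ gives
$w_j-w_{j+1}\le w_j/(N-j-1)$ for $j\le N-2$. It follows that
$w_j\ge w_0(N-1-j)/(N-1)$ for $j\le N-1$, as required. The case $j=N$ is
trivial.
\end{proof}

\begin{lem}\label{lem-var}
Let $t<d$, and let $\Omega_t\subseteq\Omega$ be invariant. There is a positive
semidefinite operator $G_t$ on $L^2(\pi_t)$, with $\tr G_t\le Cn^{D/2}$, such
that for every fixed $h$,
\[
\ee\big[(M_t(1_{\Omega_t}h))(U_{t+1})^2\big]\le
\eta\|h\|_{2,\pi_t}^2+\langle h,G_th\rangle_{\pi_t}.
\]
In Setting 1, $\tr G_t$ is at most $Cn^{-D/2}$ times the number of orbits in
$\Omega_t$.
\end{lem}

\begin{proof}
Write $Y=Y(U_{t+1},\Lambda_t)$ and $h'=1_{\Omega_t}h$. The left side is
$\ee(Th')(Y)^2$.

In Setting 2, condition on $U_{t+1}=x$. The pairs $(Y_i,U_{t,i})$ are then
independent, and $U_t$ has the product law $\theta_{t,x}$. By \eqref{eq-eta} for
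vectors, the conditional expectation of $(Th')(Y)^2$ is at most
$\eta\|h\|_{2,\theta_{t,x}}^2+(\int h'\,d\theta_{t,x})^2$. Average over $x$, and
let $G_t$ represent the average of the last term. Since
$\pi_t=\ee\,\theta_{t,U_{t+1}}$,
\[
\tr G_t\le\sum_{u:\,\pi_t(u)>0}\frac{\ee\,\theta_{t,U_{t+1}}(u)^2}{\pi_t(u)}
\le\sum_u\max_x\theta_{t,x}(u)\le Cn^{D/2}
\]
by Lemma~\ref{lem-multi}(iii).

In Setting 1, write $h'=\bar h+h^\circ$, where $\bar h$ is obtained by averaging
$h'$ over orbits. Then $T\bar h$ is invariant, and $\phi=Th^\circ$ has mean zero
on every orbit. As the law of $Y$ is invariant,
\[
\ee(Th')(Y)^2=\ee\phi(Y)^2+\ee(T\bar h)(Y)^2.
\]

This time let $J$ contain each individual independently with probability
$\varepsilon$. We may generate $U_t$ by giving the members of $J$ uniform states
and applying a suitable kernel to the others. Condition on the orbit of $Y$, and
consider the positive semidefinite operator
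$\Pi=\ee_J\,\ee[\,\cdot\mid Y_{J^c}]$. If there is one class, then
Lemma~\ref{lem-slice} shows that its norm on functions of mean zero is at most
$(1-\varepsilon)N/(N-1)\le\eta$. If there are two classes, then $\Pi$ is a
tensor product of two such operators and the same bound holds. Now $U_t$ is
conditionally independent of $Y$ given $(J,Y_{J^c})$. So, on the given orbit,
\begin{align*}
\ee\phi(Y)^2=\ee[\phi(Y)h^\circ(U_t)]
&=\ee\big[\ee[\phi(Y)\mid J,Y_{J^c}]\,h^\circ(U_t)\big]\\
&\le\big(\eta\,\ee\phi(Y)^2\big)^{1/2}\big(\ee h^\circ(U_t)^2\big)^{1/2}.
\end{align*}
Averaging over orbits gives
$\ee\phi(Y)^2\le\eta\|h^\circ\|_{2,\pi_t}^2\le\eta\|h\|_{2,\pi_t}^2$.

Let $G_t$ represent the form $h\mapsto\ee(T\bar h)(Y)^2$. The functions
$1_O/\sqrt{\pi_t(O)}$, for orbits $O$ of positive mass, are an orthonormal basis
of the invariant functions. Hence
\[
\tr G_t=\sum_{O\subseteq\Omega_t}\frac{\ee\,\pp(U_t\in O\mid Y)^2}{\pi_t(O)}
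\le\sum_{O\subseteq\Omega_t}\max_y\pp(U_t\in O\mid Y=y).
\]
To bound a term, condition on $J$ and on the states outside $J$. By
Lemma~\ref{lem-multi}(ii) and a Chernoff bound, the term is at most
$C\,\ee\prod_Z(1+|J\cap Z|)^{-(q-1)/2}\le Cn^{-D/2}$, where $Z$ runs over the
classes. There are at most $(n+1)^D$ terms.
\end{proof}

\subsection{Many generations}

Let $W_t=M_{t-1}\cdots M_0$, so that $W_t(x,z)$ is the probability that $U_0=z$
given $U_t=x$ and the pedigree. It depends only on $\PP_{<t}$. With $\gamma$ as
in Lemma~\ref{lem-hyper}, put
\[
s=\Big\lceil\frac{\log n}{\log(1+\gamma)}\Big\rceil,\qquad
b(z)=\|W_s(\cdot,z)\|_{2,\lambda},\qquad B=\sum_{z\in\Omega}b(z).
\]
Then $s=O(\log n)$ in Setting 1, and $s=O(\log^2n)$ in Setting 2. We may assume
that $s<d$.

\begin{lem}\label{lem-poly}
There is a constant $C_1$ such that $\ee B\le n^{C_1}$.
\end{lem}

\begin{proof}
Let $r_t=2(1+\gamma)^{s-t}$, and let $p_t$ be the conjugate exponent. Thus
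$p_s=2$ and $r_0\ge n$. Define non-random measures by
\[
\lambda_s=\lambda,\qquad
\lambda_t=\lambda+\sum_x\lambda_{t+1}(x)\,\theta_{t,x}\quad(0\le t<s).
\]
The total mass of $\lambda_0$ is at most $(s+1)(n+1)^D$. Sum the inequality of
Lemma~\ref{lem-hyper} against $\lambda_{t+1}$. Both measures that appear on the
right are at most $\lambda_t$. With Jensen's inequality this gives
\[
\ee\|M_tg\|_{p_{t+1},\lambda_{t+1}}\le C_0\|g\|_{p_t,\lambda_t}
\qquad(g\ge0).
\]
Apply this to $g=W_t(\cdot,z)$, which is independent of $\Lambda_t$, for
$t=0,\dots,s-1$. We obtain $\ee b(z)\le C_0^s\lambda_0(z)^{1/p_0}$. By H\"older's
inequality,
\[
\ee B\le C_0^s\,(q^n)^{1/r_0}\,\lambda_0(\Omega)^{1/p_0}
\le C_0^s\,q\,(s+1)(n+1)^D.
\]
In both settings $C_0^s$ is at most polynomial in $n$.
\end{proof}

From now on we discard those $z$ with $b(z)=0$, since they cannot occur. Suppose
that $s<k\le d$. Choose non-random invariant sets $\Omega_t$ for $s\le t<k$, and
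let $\chi\ge1$ be an upper bound for the traces of the operators $G_t$ of
Lemma~\ref{lem-var}. We may assume that $\chi\le n^{C_1}$. Define vector-valued
functions on $\Omega$ by
\[
v_s(x)=\big(W_s(x,z)/\sqrt{b(z)}\big)_z,\qquad
v_{t+1}=M_t(1_{\Omega_t}v_t),
\]
and let
\[
Q_t=\sum_x\pi_t(x)\,v_t(x)v_t(x)^{\mathsf T}.
\]
The matrix $Q_t$ depends only on $\PP_{<t}$. Since $\pi_s\le\lambda$, we have
$\tr Q_s\le B$.

\begin{lem}\label{lem-det}
For every $\tau>0$,
\[
\ee\log\det(\Id+\tau Q_k)\le\tau\eta^{k-s}n^{C_1}+(k-s)\chi/\eta.
\]
\end{lem}

\begin{proof}
Condition on $\PP_{<t}$. Let $F$ map a vector $u$ to the function
$x\mapsto\langle u,v_t(x)\rangle$ in $L^2(\pi_t)$. Then $Q_t=F^*F$. Applying
Lemma~\ref{lem-var} to each function $Fu$ gives
\[
\ee[Q_{t+1}\mid\PP_{<t}]\preceq\eta Q_t+F^*G_tF
\]
in the positive semidefinite order. The function $\log\det$ is increasing and
concave. Therefore
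\begin{align*}
\ee\big[\log\det(\Id+\tau Q_{t+1})\mid\PP_{<t}\big]
&\le\log\det(\Id+\tau\eta Q_t+\tau F^*G_tF)\\
&\le\log\det(\Id+\tau\eta Q_t)\\
&\qquad+\tr\big(G_t\,\tau F(\Id+\tau\eta F^*F)^{-1}F^*\big).
\end{align*}
The singular value decomposition of $F$ shows that
$\tau F(\Id+\tau\eta F^*F)^{-1}F^*\preceq\eta^{-1}\Id$. So the last term is at
most $\chi/\eta$. Iterate from $k$ down to $s$, multiplying $\tau$ by $\eta$ at
each step. Finally use $\log\det(\Id+Q)\le\tr Q$ and Lemma~\ref{lem-poly}.
\end{proof}

We now fix the parameters. In Setting 1 take $\omega=3$. In both settings put
\begin{equation}\label{eq-k}
\tau=n^{2C_1+3}L^\omega,\qquad
k=s+\Big\lceil\frac{\log(\tau n^{C_1})}{\log(1/\eta)}\Big\rceil.
\end{equation}
This $k$ is at most the one in Theorem~\ref{thm-main} if the constant there is
large enough. As $I_k$ is non-increasing, it suffices to work with \eqref{eq-k}.

The next proof reveals a noisy Gaussian observation in order to make the
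remaining uncertainty small, a device also used in \cite{em}.

\begin{lem}\label{lem-info}
Suppose that, with probability at least $1-1/(nL)$, we have $U_t\in\Omega_t$ for
all $s\le t<k$. Then $I_k\le C\chi\log(nL)$.
\end{lem}

\begin{proof}
Put $\Delta=\ee\log\det(\Id+\tau Q_k)$. By Lemma~\ref{lem-det} and \eqref{eq-k},
$\Delta\le C\chi\log(nL)$.

Let $\mu$ be the law of $U_0$ given $\PP$, and let
\[
\mu'(z)=\pp\big(U_0=z,\ U_t\in\Omega_t\text{ for }s\le t<k\mid\PP\big).
\]
Then $\ee\|\mu-\mu'\|_1\le1/(nL)$. The vector $V=\mu'/\sqrt b$ equals
$\ee[v_k(U_k)\mid\PP]$. Since $U_k$ is independent of $\PP_{<k}$, Jensen's
inequality gives $\ee[VV^{\mathsf T}\mid\PP_{<k}]\preceq Q_k$.

Let $Z=V+\tau^{-1/2}\xi$, where $\xi$ is an independent standard Gaussian
vector. A Gaussian law has the greatest entropy for given second moments, so
\begin{equation}\label{eq-gauss}
I(\PP_{\ge k};Z\mid\PP_{<k})\le\Delta/2.
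\end{equation}

Next we show that $Z$ and $\PP_{<k}$ almost determine $\mu$. Put
$\hat V=\tau Q_k(\Id+\tau Q_k)^{-1}Z$. Then
\[
V-\hat V=(\Id+\tau Q_k)^{-1}\big(V-\tau^{1/2}Q_k\xi\big).
\]
Using $x/(1+\tau x)\le\tau^{-1}\log(1+\tau x)$ on the eigenvalues of $Q_k$, we
get
\[
\ee\|V-\hat V\|_2^2\le\ee\tr\big(Q_k(\Id+\tau Q_k)^{-1}\big)\le\Delta/\tau.
\]
Let $\hat\mu=\sqrt b\,\hat V$. By the Cauchy--Schwarz inequality,
\[
\ee\|\mu'-\hat\mu\|_1\le\big(\ee B\cdot\Delta/\tau\big)^{1/2}\le1/(nL).
\]
The last step uses $\chi\le n^{C_1}$, $\omega>2$ and the choice of $\tau$. Let
$\bar\mu=\ee[\mu\mid Z,\PP_{<k}]$. Since $\hat\mu$ is a function of
$(Z,\PP_{<k})$,
\[
\ee\|\mu-\bar\mu\|_1\le2\,\ee\|\mu-\hat\mu\|_1\le4/(nL).
\]
So the mean total variation distance between $\mu$ and $\bar\mu$ is at most
$\delta=2/(nL)$.

Write $H$ for entropy. Given $\PP$, the sites are independent with law $\mu$ and
are independent of $Z$. Given only $(Z,\PP_{<k})$, each site has law $\bar\mu$.
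Hence
\[
I(\PP_{\ge k};\al\mid Z,\PP_{<k})\le L\,\ee\big[H(\bar\mu)-H(\mu)\big].
\]
Apply Fano's inequality to an optimal coupling of $\mu$ and $\bar\mu$, and use
the concavity of the binary entropy. The right side is then at most
\[
L\big(\delta n\log q+\delta\log(e/\delta)\big)\le C\log(nL).
\]
By the chain rule, $I_k$ is at most the sum of this and \eqref{eq-gauss}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Take $\Omega_t=\Omega$ for all $t$. Lemma~\ref{lem-var} allows $\chi=Cn^{D/2}$,
and Lemma~\ref{lem-info} gives the first bound.

For the second, the sites are independent given $\PP$, so data processing gives
\[
I_k\le I_s\le L\,I(\PP_{\ge s};U_0\mid\PP_{<s})\le L\,I(U_s;U_0\mid\PP_{<s}).
\]
Given $\PP_{<s}$, the last information is at most the mean relative entropy of
$W_s(U_s,\cdot)$ with respect to the probability measure $b/B$. By Jensen's
inequality this is at most
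\[
\log\sum_{x,z}\pi_s(x)\frac{W_s(x,z)^2}{b(z)/B}\le2\log B.
\]
Thus $I_k\le2L\log\ee B\le2C_1L\log n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-stable}]
We are in Setting 1 with $D=q-1$. Let $\theta_d$ be the law of a founder.
Average over the pedigree. Given the older generations, the members of $X_t$ are
then independent with a common law $\theta_t$. This law is obtained by applying
$K$ to the product of the empirical laws of the males and the females in
$X_{t+1}$.

Put $u=C\sqrt{\log(ndL)/n}$, which tends to zero. By Hoeffding's inequality, with
probability at least $1-1/(nL)$ the empirical laws of both sexes in $X_t$ are
within $u$ of $\theta_t$, for every $t\le d$. On this event
$\|\theta_{t-1}-\Phi(\theta_t)\|\le Cu$ for every $t\ge1$.

In a suitable norm, $\Phi$ is a strict contraction on a ball around the stable
fixed point. The iterates of $\theta_d$ enter the concentric ball of half the
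radius after a bounded number of steps, and $\Phi$ is Lipschitz. So the errors
during those steps total $O(u)$, and later errors are summed by a geometric
series. Hence $\|\theta_t-\Phi^{d-t}(\theta_d)\|\le Cu$ for every $t$.

Let $\Omega_t$ consist of the vectors whose empirical law is within $Cu$ of
$\Phi^{d-t}(\theta_d)$, with $C$ large enough that $U_t\in\Omega_t$ on the above
event. It contains at most $C(nu)^{q-1}$ orbits. Lemma~\ref{lem-var} allows
\[
\chi=C(\sqrt n\,u)^{q-1}=C\big(\log(ndL)\big)^{(q-1)/2},
\]
and Lemma~\ref{lem-info} gives the bound on $I_k$. This bound is $O(n^{3/4})$,
so the last assertion follows from Lemma~\ref{lem-fano} with $j=k+6$.
\end{proof}

\begin{rem}
Our results assume that the sites are independent given the pedigree, and that
the states do not affect who reproduces. A site may be a linked block of fixed
length, but a chromosome whose length grows with $n$ is not covered. The
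constants in Setting 1 deteriorate as $\varepsilon\to0$, and Setting 2 is the
appropriate one for very small mutation rates. For $D\ge3$ we have not decided
whether some process with mutation can reach beyond logarithmic depth. By
Lemma~\ref{lem-info}, its allele frequencies would have to range over many more
than $n^{D/2+1}$ values in some generation.
\end{rem}

\subsection{Examples}\label{sec-ex}

We finish by checking the hypotheses for some familiar processes.

Suppose first that inheritance is neutral: a child copies a uniformly chosen
parent and then mutates according to a stochastic matrix. Given $g$, let $g'(a)$
be the mean of $g$ after mutation from $a$. Let $Y_1,Y_2$ be independent
parental states, and let $Y_*$ be one of them chosen uniformly. Then
\[
\Var\ee[g(U)\mid Y]=\tfrac14\big(\Var g'(Y_1)+\Var g'(Y_2)\big)
\le\tfrac12\Var g'(Y_*)\le\tfrac12\Var g(U).
\]
So \eqref{eq-eta} holds with $\eta=1/2$, whatever the mutation matrix.

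This includes the symmetric two-state model of \cite{ts} for every value of its
parameter. For that model, on a Wright--Fisher pedigree with $L\le e^n$,
Corollary~\ref{cor-depth} shows that for each $\omega>2$ one cannot reconstruct
\[
\omega\log_2L+C\log^2n
\]
generations, except with probability tending to zero. The constant $C$ depends
only on $\omega$. Thus the failure of reconstruction, exhibited in \cite{ts} for
special pairs of pedigrees, affects almost every deep Wright--Fisher pedigree at
any polynomial sequence length.

If the mutation matrix is positive, then $\Phi$ is a linear map that strictly
contracts the simplex in the $\ell^1$ norm. It remains a strict contraction
under sufficiently small changes of $K$. Theorem~\ref{thm-stable} therefore
applies on any alphabet, with any law for the independent founders, to neutral
inheritance and to sufficiently weak selection.

Finally, let $S=\{0,1\}$, and suppose only that $K(1\mid0,1)$ and $K(1\mid1,0)$
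lie in $[\beta,1-\beta]$ for some $\beta>0$. Let the two parents have state $1$
with probabilities $u$ and $v$. They differ with probability
$h=u(1-v)+v(1-u)$. Write $f=K(1\mid Y)$, and let $Y'$ be an independent copy of
$Y$. Then
\[
\Var f\le\tfrac12\pp(Y\ne Y')\le u(1-u)+v(1-v)\le h,
\]
while
\[
\Var U=\Var f+\ee[f(1-f)]\ge\Var f+\beta(1-\beta)h.
\]
So \eqref{eq-eta} holds with $\eta=1/(1+\beta(1-\beta))$. For every such
process, with or without mutation, $L\le e^n$ sites reveal only
$O(\log L+\log^2n)$ generations of a Wright--Fisher pedigree.

\end{document}
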